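# Proving the Consistency of Anchored Uncertainty Sampling for Generic, Well-Specified Exp-Rational Deep Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Uncertainty sampling annotates examples on the current decision boundary. One-dimensional analyses suggest that it is inconsistent. We show that this conclusion does not carry over to a broad class of deep binary classifiers on a cube of dimension $d\ge2$. We consider *exp-rational* networks, which are built from arithmetic and exponentials and include sigmoid, tanh, SiLU and softmax-attention networks. The weights are bounded, two given anchor points must be classified correctly, training minimizes the cross-entropy, and queries are drawn at random from the current boundary. Suppose that the learner can represent the true posterior, and that this posterior is a network with a backbone of rank at least two and a generic output layer. We prove that the average excess risk over $T$ rounds is then almost surely $O(\log^{d+2}T/T)$, which is optimal up to the logarithms. No exploration is needed, however much the classes overlap and however many components the Bayes boundary has. If the learner has the true architecture and all true weights are generic, the excess risk of the last network also tends to zero almost surely. The guarantee fails in general in one dimension and for ReLU units, and its constant can be exponentially large.

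**Keywords:** Uncertainty sampling · Consistency · Deep active learning · Missed clusters

## 1 Introduction

Labels are the expensive part of many classification problems, and active learning (AL) tries to spend them where they matter. Its most common strategy is uncertainty sampling [10]: train a classifier, annotate a point about which it is least certain, and retrain. With two classes, this means annotating points on the current decision boundary.

Penzel, Reimers, Brust and Denzler [14] asked whether this loop is consistent for deep models. They studied a one-dimensional class-mean classifier, proved that its boundary converges, and showed that the limit can be wrong when the classes overlap. The other standard counterexample, the missed cluster [5], is also one-dimensional. There the learner finds one part of the Bayes boundary and never visits the rest. Both examples suggest that a flexible model cannot be consistent without exploration.

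Our main contribution is a proof that it can. We study binary exp-rational networks with bounded weights that classify two anchor points correctly. All layers may be trained, the cross-entropy is approximately minimized, and each query is drawn at random from the current boundary. We assume that the model class contains the true posterior and that the true backbone has a Jacobian of rank at least two at some point. We obtain two results.

1. For almost every true output layer, the average excess risk tends to zero. With exact training and exact boundary queries, the rate is $O(\log^{d+2}T/T)$. The learner may be arbitrarily overparameterized (Theorem 1).
2. If the learner has the true architecture, then for almost every true weight vector the excess risk of the last network tends to zero almost surely (Theorem 2).

Both rest on one inequality. Let $f^*(x)=\mathbb E[Y\mid X=x]$ for labels $Y=\pm1$. Then every network $f$ of the model class satisfies

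$$\text{excess risk of } f\ \le\ C\int_{\{f=0\}}(f^*)^2\,d\mathcal H^{d-1},$$

where $\mathcal H^{d-1}$ is surface measure. Every error of a network, including a distant missed cluster, therefore biases the labels on its own decision boundary.

Sect. 3 describes the setting and Sect. 4 contains the main proofs. Sect. 5 shows what fails without the assumptions and why convergence can still take very long.

## 2 Related Work

Most convergence results for uncertainty sampling concern linear models or convex objectives. Mussmann and Liang analyze a two-stage variant for logistic regression [12]. They also relate the sequential procedure to descent on the zero-one loss, which can end in a local minimum [13]. Raj and Bach prove rates for a randomized linear learner on separable data, with an additive error under noise [15]. Liu and Li obtain risk bounds when every point has a positive query probability and an associated loss is convex [11]. In contrast, our objective is not convex, and our learner need never query away from its boundary.

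Guarantees for AL with neural networks use other selection rules. Wang *et al.* use confidence bounds in the neural tangent regime [20]. Zhu and Nowak use disagreement within a set of plausible networks [24]. These results cover nonparametric problems that ours do not, but they do not analyze the plain retraining loop. We know of no published consistency theorem for that loop with trained hidden layers and overlapping classes.

Conceptually closest is the work of Slivkins, Xu and Zuo on greedy bandit algorithms [17]. For finite model classes, they show that a greedy learner can fail exactly when there is a *decoy*, a wrong model that agrees with the truth on the action it recommends. Our inequality is a quantitative statement that generic deep problems have no decoys.

Several tools are borrowed. Fefferman [8] and Vlačić and Bölcskei [19] use analyticity to identify sigmoidal networks from their outputs. We need related facts about zero sets and derive them from theorems of Ax [2] and Bertini [9]. The induction in Lemma 1 follows Zilber's idea of strong extensions [25], and the dimension count in Lemma 4 is of the kind used by Sontag [18]. The local part of Lemma 3 is a weighted Poincaré inequality in the spirit of Boas and Straube [3]. The statistical steps use the Hellinger martingale [23] and the potential argument from linear bandits [1,16].

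## 3 Problem Setting

Let $\mathcal X=[-1,1]^d$, with interior $\Omega$. Inputs follow a distribution $\mu$ whose density lies between two positive constants. Labels $Y\in\{-1,1\}$ have conditional mean $\eta(x)$. A function $f$ that is nonzero almost everywhere classifies by its sign, and its excess risk is

$$\mathcal E(f)=\int_{\{f\eta<0\}}|\eta|\,d\mu .$$

Let $\mathcal A_d$ be the smallest class of functions $\mathbb R^d\to\mathbb R$ that contains the constants and coordinates and is closed under sums, products, $h\mapsto e^h$, and $h\mapsto1/h$ for nowhere vanishing $h$. We call these functions *exp-rational*. They are analytic, and the class is closed under differentiation.

The class contains networks of any depth with sigmoid, tanh, SiLU, Mish or Gaussian units, convolutions, average pooling, residual connections and softmax attention. It also contains the posteriors of Gaussian mixtures. It does not cover ReLU units, max pooling or layer normalization.

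In round $t$ the learner chooses weights $\theta_t$ and then a query $X_t\in\mathcal X$. Given the past and $X_t$, the label $Y_t$ has mean $\eta(X_t)$. We make four assumptions.

**(A1) Model.** We have $f_\theta=F(\theta,\cdot)$, where $F\in\mathcal A_{p+d}$ takes values in $(-1,1)$. For a network with logit $g_\theta$, this means $f_\theta=\tanh(g_\theta/2)$. The weights lie in a compact set $\Theta\subset\mathbb R^p$. There are anchors $a_+,a_-\in\mathcal X$ with $f_\theta(a_+)>0>f_\theta(a_-)$ for all $\theta\in\Theta$.

The anchors exclude constant classifiers and a global swap of the labels. The two initial class means play the same role in [14].

**(A2) Specification.** For some $\theta^*\in\Theta$ and $\epsilon\ge0$, the function $f^*=f_{\theta^*}$ satisfies $|\eta-f^*|\le\epsilon$ on $\mathcal X$. The model is well specified if $\epsilon=0$.

**(A3) Training.** Let $\mathcal L_t(\theta)=-\sum_{s\le t}\log\frac{1+Y_sf_\theta(X_s)}2$. For a deterministic nondecreasing sequence $\Delta_t\ge0$, the weights $\theta_t\in\Theta$ satisfy

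$$\mathcal L_{t-1}(\theta_t)\le\mathcal L_{t-1}(\theta^*)+\Delta_t .$$

Exact minimization gives $\Delta_t=0$. Adding an arbitrary finite seed set or a fixed weight penalty to $\mathcal L_t$ keeps $\Delta_t$ bounded. So does retraining only after batches of fixed size.

We write $f_t=f_{\theta_t}$ and $\Gamma(f)=\{x\in\mathcal X:f(x)=0\}$. Let $\nu_f$ be surface measure on $\Gamma(f)$, normalized to a probability.

**(A4) Queries.** There are $\kappa>0$ and deterministic radii $r_t\ge0$ with the following property. Given the past, the law of $X_t$ is at least $\kappa$ times the law of a point that lies within distance $r_t$ of a sample from $\nu_{f_t}$.

The basic case is $X_t\sim\nu_{f_t}$, which is the query rule of [14] with ties broken at random. Throughout, $c$ and $C$ are positive constants that depend only on $F,\Theta,\theta^*,\mu$ and $\kappa$.

We use some standard geometry. Sets defined by first-order formulas in $+,\cdot,<,\exp$ are called *definable*. They form an o-minimal structure [21], so cell decomposition and dimension theory apply [6]. Since $\mathcal A_d$ is a countable union of definable families, the exceptional parameter sets below are Borel, and we may use Fubini's theorem.

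The sets $\Gamma=\Gamma(f_\theta)$ form a bounded definable family of dimension at most $d-1$. Hence, by [22, Ch. 5], uniformly in $\theta\in\Theta$, $x$ and $r\le1$,

$$\mathcal H^{d-1}(\Gamma\cap B(x,r))\le Cr^{d-1},\qquad \operatorname{vol}\{x:\operatorname{dist}(x,\Gamma)\le r\}\le Cr. \tag{1}$$

The relative isoperimetric inequality [7] gives, for every cube $Q\subset\mathcal X$,

$$\min\big\{\operatorname{vol}(Q\cap\{f>0\}),\ \operatorname{vol}(Q\cap\{f<0\})\big\}\le C\,\mathcal H^{d-1}(\Gamma(f)\cap Q). \tag{2}$$

Together with the anchors and the compactness of $\Theta$, these imply $c\le\mathcal H^{d-1}(\Gamma(f_\theta))\le C$. In particular, $\nu_{f_\theta}$ is well defined.

**Claim.** Each of the following rules satisfies (A4), with $\kappa$ independent of the pool size.

(i) Generate a point of $\Gamma(f_t)$ from surface measure weighted by the input density. Here $r_t=0$.

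(ii) Among $N_t$ fresh samples from $\mu$, select the one closest to $\Gamma(f_t)$. Here $r_t=1/N_t$.

(iii) From a fixed pool, select the unlabeled point closest to a point generated as in (i). Here $r_t=r$ for $t\le T$, provided that every ball of radius $r$ centered in $\mathcal X$ contains $T$ pool points.

*Proof.* Rules (i) and (iii) are immediate from the bounds on the density. For (ii), write $N=N_t$. By Eq. (1), there is $r=c/N\le 1/N$ such that the tube of radius $r$ around $\Gamma(f_t)$ has probability at most $1/(2N)$. On this tube, the selected point has density at least $cN(1-\frac1{2N})^{N-1}\ge cN/2$.

Now draw $\tilde X\sim\nu_{f_t}$ and then a uniform point of $B(\tilde X,r)\cap\mathcal X$. This point lies in the tube. By Eq. (1), its density is at most $Cr^{d-1}/r^d\le CN$. Comparing the two densities gives (A4). □

## 4 Theoretical Investigation of Boundary Queries

Labels on $\Gamma(f)$ look like fair coin flips exactly when $\Gamma(f)$ lies inside the Bayes boundary. A missed cluster is permanently invisible if this inclusion holds and is strict. We first rule out this situation, then make the statement quantitative, and finally apply it to the sampling process.

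### 4.1 Rigidity of Generic Bayes Boundaries

Let $g$ be analytic on $\mathbb R^d$, with zero set $Z\subset\mathbb R^d$. A *piece* of $Z$ is a nonempty, connected, relatively open subset. We call $g$ *rigid* if it has two properties.

- **(R1)** Zero is a regular value of $g$, and of its restriction to every open face of $\mathcal X$. In particular, no vertex lies in $Z$.
- **(R2)** Every $h\in\mathcal A_d$ that vanishes on one piece of $Z$ vanishes on all of $Z$.

Property (R2) does not follow from analyticity, because $Z$ may be disconnected. Rigidity is unaffected by a positive analytic factor, so it passes from a logit $g$ to $\tanh(g/2)$.

We use two published theorems.

*Ax* [2, Theorem 3]. Let $y_1,\dots,y_k$ be analytic functions on a connected analytic manifold that are $\mathbb Q$-linearly independent modulo constants. Then $\mathbb R(y_1,\dots,y_k,e^{y_1},\dots,e^{y_k})$ has transcendence degree over $\mathbb R$ at least $k$ plus the maximal rank of the Jacobian of $(y_1,\dots,y_k)$.

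*Bertini* [9, Théorème 6.3]. Let $V$ be an irreducible complex variety, and let $\Phi:V\to\mathbb C^n$ be a morphism whose image has dimension at least two. For $(w,b)$ outside a proper algebraic subset of $\mathbb C^{n+1}$, the set $\{w\cdot\Phi+b=0\}$ is irreducible of dimension $\dim V-1$.

**Lemma 1.** *Let $\phi\in\mathcal A_d^{\,n}$ have a Jacobian of rank at least two at some point. Then $g=w\cdot\phi+b$ is rigid for almost every $(w,b)\in\mathbb R^{n+1}$.*

*Proof.* For each $w$, property (R1) holds for almost every $b$ by Sard's theorem. We prove (R2).

For a $\mathbb Q$-subspace $L\subset\mathcal A_d$, let $\mathbb R[x,e^L]$ be the $\mathbb R$-algebra of functions generated by the coordinates and all $e^\ell$ with $\ell\in L$. Let $R(L)$ be the ring of quotients of such functions with nowhere vanishing denominator.

We define *towers* recursively. The $\mathbb Q$-span of the coordinates is a tower. If $L$ is a tower and $y\in R(L)$, then $L+\mathbb Qy$ is a tower. Every tower satisfies $L\subset R(L)$. By induction on the construction of $h\in\mathcal A_d$, every tower extends in finitely many steps to a tower $L$ with $h\in R(L)$.

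Let $U\subset\mathbb R^d$ be a connected analytic hypersurface. Write $\dim_UL$ for the $\mathbb Q$-dimension of $L|_U$ modulo constants. Write $\operatorname{td}_UL$ for the transcendence degree over $\mathbb R$ of the integral domain $R(L)|_U$. A tower contains the coordinates, so Ax's theorem gives

$$\operatorname{td}_UL\ge\dim_UL+d-1. \tag{3}$$

*Step 1: the exceptional set.* Fix a tower $L_0$ with all $\phi_i\in R(L_0)$. Let $y_1,\dots,y_k$ be a basis of $L_0$ modulo constants, and put

$$E_m(x)=(x,e^{y_1(x)/m},\dots,e^{y_k(x)/m}),\qquad m\ge1.$$

After dividing the $y_j$ by a common integer, we have $\phi=\Phi\circ E_1$ for a rational map $\Phi$ whose denominator has no zero on $E_1(\mathbb R^d)$. Put $\Phi_m(x,v)=\Phi(x,v_1^m,\dots,v_k^m)$, and let $V_m\subset\mathbb C^{d+k}$ be the set where its denominator is nonzero.

Since $\phi=\Phi_m\circ E_m$, the image of $\Phi_m$ has dimension at least two. The real points of a proper algebraic set form a null set. By Bertini's theorem, for almost every $(w,b)$ all the sets

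$$H_m=\{w\cdot\Phi_m+b=0\}\subset V_m$$

are therefore irreducible of dimension $d+k-1$.

Next let $\ell$ be one of the countably many nonconstant elements of $L_0$. At some point, $d\ell\ne0$ and $\phi$ has rank at least two. Hence the vectors $w$ with $d\ell\wedge d(w\cdot\phi)\equiv0$ form a proper subspace. For any other $w$, this analytic form vanishes only on a null set. By the coarea formula, that set meets $Z$ in an $\mathcal H^{d-1}$-null set for almost every $b$. It contains every piece on which $\ell$ is constant. So for almost every $(w,b)$, every piece $U$ of $Z$ satisfies $\dim_UL_0=k$.

Fix $(w,b)$ with all these properties, and fix a piece $U$. Call a tower $L$ *good* if equality holds in Eq. (3) and every element of $R(L)$ that vanishes on $U$ vanishes on $Z$. The second condition only needs to be checked for numerators $P\in\mathbb R[x,e^L]$.

*Step 2: $L_0$ is good.* The ring $R(L_0)|_U$ is algebraic over the field generated by the coordinates of $E_m|_U$. By Eq. (3), the Zariski closure of $E_m(U)$ in $V_m$ thus has dimension at least $k+d-1$. It lies in the irreducible set $H_m$ of that dimension, so it equals $H_m$. This gives equality in Eq. (3).

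Up to an exponential factor, every $P\in\mathbb R[x,e^{L_0}]$ is a polynomial in $E_m$ for some $m$. If $P$ vanishes on $U$, this polynomial vanishes on $H_m\supset E_m(Z)$. Hence $P$ vanishes on $Z$.

*Step 3: if $L$ is good and $y\in R(L)$, then $L'=L+\mathbb Qy$ is good.* We distinguish two cases.

Case 1: On $U$, we have $y=\ell+a$ for some $\ell\in L$ and $a\in\mathbb R$. Since $y-\ell-a\in R(L)$, this identity holds on all of $Z$. So every element of $\mathbb R[x,e^{L'}]$ agrees on $Z$ with an element of $\mathbb R[x,e^L]$. Neither side of Eq. (3) changes, and $L'$ is good.

Case 2: There is no such identity. Then $\dim_UL'=\dim_UL+1$, and Eq. (3) forces $\operatorname{td}_UL'\ge\operatorname{td}_UL+1$. All new elements are algebraic over the field generated by $R(L)|_U$ and $e^y|_U$. Thus equality holds, and $e^y|_U$ is transcendental over $R(L)|_U$.

Any $P\in\mathbb R[x,e^{L'}]$ is a finite sum $\sum_{j\in\mathbb Z}P_je^{jy/m}$ with $P_j\in\mathbb R[x,e^L]$. If $P$ vanishes on $U$, then so does every $P_j$. Hence every $P_j$ vanishes on $Z$, and so does $P$.

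Every $h\in\mathcal A_d$ thus lies in $R(L)$ for a good tower $L$, which proves (R2). □

The lemma also applies when the classes are Gaussian mixtures. There we take $\phi$ to be the ratios of the component densities to the first one, and $(w,b)$ to be the signed mixture weights.

### 4.2 Bounding the Excess Risk on the Decision Boundary

In this subsection we assume (A1) and that $f^*$ is rigid. We write $Z$ for its zero set in $\mathbb R^d$, which is nonempty because of the anchors.

A function *changes sign* at $x$ if it takes positive and negative values in every neighborhood of $x$. An analytic function with no sign change in a connected open set is nonnegative or nonpositive throughout that set.

**Lemma 2.** *If $\theta\in\Theta$ and $f=f_\theta$ has no sign change in $\Omega\setminus Z$, then $ff^*\ge0$ on $\mathcal X$.*

*Proof.* Let $k\ge0$ be the least order of a partial derivative of $f$ that does not vanish identically on $Z$. It is finite because $f$ is analytic and nonzero. Since $f^*$ is a local coordinate near $Z$, we have $f=(f^*)^kh$ with $h$ analytic. On $Z$,

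$$\partial^\beta f=k!\,h\,(\nabla f^*)^\beta\qquad\text{for }|\beta|=k.$$

If $h$ vanished on a piece, then (R2) would make all these derivatives vanish on $Z$. So $h$ is nonzero on a dense subset of $Z$.

The function $h$ has no sign change in $\Omega\setminus Z$. Each point of $Z\cap\Omega$ has a neighborhood in $\Omega$ that $Z$ cuts into two connected halves, and $h$ has one sign on each half. The halves meet at a point where $h\ne0$, so the two signs agree.

Hence $h$ has one sign on $\Omega$. The anchor $a_+$ shows that $h\ge0$, and the anchor $a_-$ then shows that $k$ is odd. □

Define

$$D(f)=\{x\in\mathcal X:f(x)f^*(x)<0\},\qquad \mathcal B(f)=\int_{\Gamma(f)}(f^*)^2\,d\mathcal H^{d-1}.$$

**Lemma 3.** *Under (A2), every $\theta\in\Theta$ satisfies*

$$\mathcal E(f_\theta)\le C\int (f^*)^2\,d\nu_{f_\theta}+C\epsilon^2. \tag{4}$$

*Proof.* The main task is to show, for $f=f_\theta$, that

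$$\int_{D(f)}|f^*|\,dx\le C\,\mathcal B(f). \tag{5}$$

*Step 1: coordinates near $Z$.* By (R1), the function $u=\sum_i(1-x_i^2)(\partial_if^*)^2$ is positive on $Z\cap\mathcal X$. It is therefore positive on the collar $\mathcal X\cap\{|f^*|\le2\delta\}$ for some $\delta>0$.

The vector field with components $(1-x_i^2)\,\partial_if^*/u$ is tangent to all faces of $\mathcal X$ and increases $f^*$ at unit speed. Its flow $(z,s)\mapsto\gamma_z(s)$ is a bi-Lipschitz map from $(Z\cap\mathcal X)\times[-2\delta,2\delta]$ onto the collar, with $f^*(\gamma_z(s))=s$. Volume on the collar is comparable to $d\mathcal H^{d-1}(z)\,ds$.

*Step 2: Eq. (5) holds when $D=D(f)$ has small volume.* Divide $\mathcal X$ into equal cubes so small that $|f^*|\ge\delta/2$ on each cube that meets $\{|f^*|\ge\delta\}$. Suppose that $\operatorname{vol}(D)$ is at most half the volume of one cube. On each of the cubes just mentioned, $D\cap Q$ is the smaller set in Eq. (2). Summing over them gives

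$$\operatorname{vol}(D\cap\{|f^*|\ge\delta\})\le C\,\mathcal B(f). \tag{6}$$

Now fix $z$ and put $J=\{s\in(0,2\delta]:f(\gamma_z(s))<0\}$. Either $J$ contains $[\delta,2\delta]$, or every point of $J\cap(0,\delta)$ lies below a zero of $f\circ\gamma_z$ in $(0,2\delta]$. In both cases,

$$\int_{J\cap(0,\delta)}s\,ds\ \le\ \delta\,\big|J\cap[\delta,2\delta]\big|+\sum_{s\in(0,2\delta]:\ f(\gamma_z(s))=0}s^2 .$$

We integrate over $z$. The first term is controlled by Eq. (6). The second contributes at most $C\mathcal B(f)$, because the projection $\gamma_z(s)\mapsto z$ is Lipschitz and so increases $\mathcal H^{d-1}$, counted with multiplicity, by at most a constant factor [7, 2.10.11]. The side $s<0$ is symmetric. Together with Eq. (6), this gives Eq. (5).

*Step 3: Eq. (5) holds on all of $\Theta$.* Otherwise there are networks $f^{(j)}$ of the class with

$$\mathcal B(f^{(j)})<\frac1j\int_{D(f^{(j)})}|f^*|\,dx .$$

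In particular, $\mathcal B(f^{(j)})\to0$. By compactness, we may assume that $f^{(j)}\to f=f_\theta$ uniformly on $\mathcal X$, with $\theta\in\Theta$.

For each closed cube $Q\subset\Omega\setminus Z$, we have $\mathcal H^{d-1}(\Gamma(f^{(j)})\cap Q)\to0$. By Eq. (2), $f$ cannot take both signs on $Q$. Lemma 2 and analyticity now give $ff^*>0$ almost everywhere on $\mathcal X$. Hence $\operatorname{vol}D(f^{(j)})\to0$, and Step 2 yields a contradiction for large $j$.

*Step 4: conclusion.* Where $|f^*|>\epsilon$, the function $\eta$ has the sign of $f^*$ and $|\eta|\le2|f^*|$. The remaining set has volume at most $C\epsilon$ by Step 1, and $|\eta|\le2\epsilon$ there. Eq. (4) follows from Eq. (5) and $\mathcal H^{d-1}(\Gamma(f_\theta))\le C$. □

### 4.3 Consistency Given Arbitrary Overparameterization

**Theorem 1.** *Assume (A1)–(A4) and that $f^*$ is rigid. By Lemma 1, rigidity holds for $f^*=\tanh((w\cdot\phi+b)/2)$ with any exp-rational backbone $\phi$ of rank at least two at some point and almost every $(w,b)$. For $T\ge2$ and $\alpha\in(0,1)$, put*

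$$\tau=\epsilon^2+\frac{\Delta_T+\log(T/\alpha)}T .$$

*Then, with probability at least $1-2\alpha$,*

$$\frac1T\sum_{t=1}^T\mathcal E(f_t)\ \le\ C\,\tau\log^{d+1}\!\Big(2+\frac1\tau\Big)+\frac CT\sum_{t=1}^Tr_t^2. \tag{7}$$

*If $\epsilon=0$, $\Delta_t=o(t)$ and $r_t\to0$, this average tends to zero almost surely. If also $\Delta_t=O(\log t)$ and $r_t=O(t^{-1/2})$, it is almost surely $O(\log^{d+2}T/T)$.*

*Proof.* Write $h_\theta=f_\theta-f^*$ and $h_t=h_{\theta_t}$.

*Step 1: each network is accurate on earlier queries.* Fix $\theta\in\Theta$ and put

$$\lambda_s=\sqrt{\frac{1+Y_sf_\theta(X_s)}{1+Y_sf^*(X_s)}} .$$

If $Y_s$ had mean $f^*(X_s)$, the conditional mean of $\lambda_s$ would be a Hellinger affinity, which is at most $1-h_\theta(X_s)^2/8$. By compactness, $|\lambda_s-1|\le C|h_\theta(X_s)|$. Replacing $f^*$ by $\eta$ therefore changes the mean by at most $C\epsilon|h_\theta(X_s)|$. So the conditional mean is at most $\exp(-h_\theta(X_s)^2/16+C\epsilon^2)$, and

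$$\exp\Big(-\tfrac12\big(\mathcal L_t(\theta)-\mathcal L_t(\theta^*)\big)+\tfrac1{16}\sum_{s\le t}h_\theta(X_s)^2-Ct\epsilon^2\Big)$$

is a supermartingale starting at one.

We apply the maximal inequality at each point of a $1/T$-net of $\Theta$ with at most $CT^p$ points. For $t\le T$, the exponent is $CT$-Lipschitz in $\theta$, so the bound extends to all of $\Theta$ at constant cost. Inserting $\theta_t$ and using (A3), we obtain with probability at least $1-\alpha$ that

$$\sum_{s<t}h_t(X_s)^2\le CT\tau\qquad\text{for all }t\le T. \tag{8}$$

*Step 2: on average, each network is accurate on its own query.* The function $F$ has a bounded holomorphic extension to a complex neighborhood of $\Theta\times\mathcal X$. Hence the coefficients of $h_\theta$ in the tensor Chebyshev basis decay geometrically, uniformly in $\theta$.

Let $\psi(x)\in[-1,1]^K$ list the basis polynomials of degree at most $C\log(2+1/\tau)$ in each variable. Then $K\le C\log^d(2+1/\tau)$, and there are vectors $v_t$ with

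$$\|v_t\|\le C,\qquad |h_t-v_t\cdot\psi|\le\sqrt\tau\ \text{ on }\mathcal X .$$

Put $A_t=T\tau I+\sum_{s<t}\psi(X_s)\psi(X_s)^\top$ and $u_t=\psi(X_t)^\top A_t^{-1}\psi(X_t)$. Eq. (8) gives $v_t^\top A_tv_t\le CT\tau$. By the Cauchy–Schwarz inequality, $|h_t|\le2$ and $T\tau\ge\log2$,

$$h_t(X_t)^2\le CT\tau\min\{1,u_t\}+2\tau .$$

We have $\det A_{t+1}=(1+u_t)\det A_t$ and $\operatorname{tr}A_{T+1}\le KT(\tau+1)$. Therefore

$$\sum_{t\le T}\min\{1,u_t\}\le2\log\frac{\det A_{T+1}}{\det A_1}\le2K\log\Big(1+\frac1\tau\Big).$$

Combining the last two bounds gives

$$\sum_{t\le T}h_t(X_t)^2\le CT\tau\log^{d+1}\!\Big(2+\frac1\tau\Big). \tag{9}$$

*Step 3: from queries to risk.* Let $\xi_t=h_t(X_t)^2/4\in[0,1]$, and let $\bar\xi_t$ be its conditional mean just before $X_t$ is drawn. Since $e^{-\xi}\le1-\xi/2$ on $[0,1]$, the process $\exp\sum_{s\le t}(\bar\xi_s/2-\xi_s)$ is a supermartingale. With probability at least $1-\alpha$, it follows that

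$$\sum_{t\le T}\bar\xi_t\le2\sum_{t\le T}\xi_t+2\log(1/\alpha). \tag{10}$$

The function $h_t$ is $C$-Lipschitz and equals $-f^*$ on $\Gamma(f_t)$. By (A4) and Lemma 3,

$$\bar\xi_t\ \ge\ c\int(f^*)^2\,d\nu_{f_t}-Cr_t^2\ \ge\ c\,\mathcal E(f_t)-C\epsilon^2-Cr_t^2 .$$

Together with Eqs. (9) and (10), this proves Eq. (7). The almost sure statements follow from the Borel–Cantelli lemma with $\alpha=T^{-2}$. □

The theorem also yields a single consistent classifier. Wherever the majority vote of $f_1,\dots,f_T$ errs, at least half of these networks err. Its excess risk is therefore at most twice the average in Eq. (7). Under the last conditions of the theorem, only $O(\log^{d+2}T)$ of the first $T$ networks exceed any fixed positive excess risk.

The rate is optimal up to logarithms among all AL strategies, by the usual two-point argument [4]. Shifting the true bias $b$ by $T^{-1/2}$ changes the law of $T$ adaptively chosen labels by a bounded Kullback–Leibler divergence. Yet every classifier has excess risk at least $c/T$ for one of the two problems.

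Fixed pools are covered through rule (iii). For $N$ independent pool points, a Chernoff bound on a grid allows $r=C((T+\log N)/N)^{1/d}$ with probability at least $1-1/N$. For $\epsilon=0$ and $\Delta_t=o(t)$, the vote is thus consistent in probability whenever $T\to\infty$ and $T/N\to0$.

Finally, the theorem applies to anchored logistic regression for two Gaussians of equal variance on an interval. There $Z$ is a single point, so (R2) is trivial. The inconsistency found in [14] is thus not caused by overlap and boundary queries alone. It also depends on the class-mean estimator, which does not minimize the cross-entropy.

### 4.4 Convergence of the Last Network

We now let the learner have the true architecture. That is, $f_\theta=\tanh(g_\theta/2)$ with

$$g_\theta(x)=w\cdot\phi_\vartheta(x)+b,\qquad\theta=(\vartheta,w,b)\in\mathbb R^p. \tag{11}$$

We assume that $\phi$ is exp-rational in $(\vartheta,x)$ and that its Jacobian in $x$ has rank at least two at some $(\vartheta,x)$. By analyticity and Lemma 1, $g_\theta$ is then rigid for almost every $\theta$. Let $Z_\theta\subset\mathbb R^d$ be its zero set.

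It remains to exclude networks whose boundary consists of the whole Bayes boundary and a spurious part.

**Lemma 4.** *For almost every $\theta^*$ with $Z_{\theta^*}\neq\emptyset$, no $g_\theta$ that vanishes on $Z_{\theta^*}$ changes sign outside $Z_{\theta^*}$.*

*Proof.* *Step 1: the number of ways to move a boundary.* Let $\rho(\theta)$ be the dimension of the span of the functions $\partial_{\theta_j}g_\theta$ restricted to $Z_\theta$. Suppose that $g_\theta$ is rigid and $x\in Z_\theta$.

The vector fields $\partial_ig_\theta\,\partial_k-\partial_kg_\theta\,\partial_i$ span the tangent spaces of $Z_\theta$. By analyticity and (R2), an exp-rational function vanishes on $Z_\theta$ exactly when it and all its iterated derivatives along these fields vanish at $x$. So $\rho(\theta)$ is the rank at $x$ of the matrix of all such derivatives, including order zero, of the functions $\partial_{\theta_j}g_\theta$.

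The entries of this matrix are analytic in $(\vartheta,w,x)$ and do not involve $b$. Its maximal rank $\rho$ is therefore attained for almost every $(\vartheta,w,x)$. By the coarea formula, $\rho(\theta)=\rho$ for almost every $\theta$ with $Z_\theta\ne\emptyset$.

*Step 2: tuples on a common boundary.* Put $M=p+1$ and consider the manifold

$$I=\{(\theta,x_1,\dots,x_M):\ g_\theta(x_i)=0,\ \nabla g_\theta(x_i)\ne0\text{ for all }i\}.$$

Its projection to $\theta$ is a submersion. Let $\pi$ be its projection to $\mathbf x=(x_1,\dots,x_M)$, and put $S=\pi(I)$. Differentiating the defining equations gives

$$\operatorname{rank}d\pi=M(d-1)+\operatorname{rank}\big(\partial_{\theta_j}g_\theta(x_i)\big)_{i,j}.$$

Put $n^*=M(d-1)+\rho$. By Step 1, the rank of $d\pi$ is at most $n^*$ on a dense subset of $I$, and hence everywhere. So the definable set $S$ has dimension at most $n^*$. Outside a definable subset $S_0$ of dimension less than $n^*$, it is locally a $C^1$ manifold of dimension $n^*$.

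For almost every $\theta$, the rank equals $n^*$ at almost every $\mathbf x\in Z_\theta^M$. Indeed, by (R2) a nonzero element of the span in Step 1 vanishes only on a null subset of $Z_\theta$. So almost every additional point raises the rank of the evaluation matrix until it reaches $\rho\le p$.

In the open subset of $I$ where the rank is $n^*$, the set $\pi^{-1}(S_0)$ is null by the constant rank theorem. By Fubini's theorem, almost every $\theta^*$ therefore has the following property:

(∗) For almost every $\mathbf x\in Z_{\theta^*}^M$, the map $\pi$ sends each neighborhood of $(\theta^*,\mathbf x)$ in $I$ onto a neighborhood of $\mathbf x$ in $S$.

*Step 3: no spurious part.* Fix such a $\theta^*$ with $g_{\theta^*}$ rigid. Suppose that $g_\theta$ vanishes on $Z_{\theta^*}$ and takes both signs on a closed ball $B_0$ disjoint from $Z_{\theta^*}$. Choose a ball $W$ around $\theta^*$ such that $Z_{\theta''}\cap B_0=\emptyset$ for all $\theta''\in W$.

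The closures of $\{g_\theta>0\}$ and $\{g_\theta<0\}$ cover $\mathbb R^d$. One of them, say the first, meets $Z_{\theta^*}$ in a set of positive surface measure. Choose $x_1,\dots,x_M$ in this set as in (∗). Then there are open balls $B_i\ni x_i$ such that each tuple in $S\cap\prod_{i\ge1}B_i$ lies on $Z_{\theta''}$ for some $\theta''\in W$.

Lowering the bias of $g_\theta$ slightly makes it take both signs on each of $B_0,\dots,B_M$. This is an open condition, so it also holds for some rigid $g_{\theta'}$. Consequently,

$$\prod_{i=1}^M(Z_{\theta'}\cap B_i)\ \subset\ \bigcup_{\theta''\in W}(Z_{\theta'}\cap Z_{\theta''})^M .$$

The left side has dimension $M(d-1)$. Since $Z_{\theta'}$ meets $B_0$, no $g_{\theta''}$ with $\theta''\in W$ vanishes on all of $Z_{\theta'}$. By (R2), each $Z_{\theta'}\cap Z_{\theta''}$ thus has dimension at most $d-2$. So the right side has dimension at most $p+M(d-2)=M(d-1)-1$, a contradiction. □

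**Theorem 2.** *Fix an exp-rational architecture as in Eq. (11) whose backbone has rank at least two at some point. For almost every $\theta^*\in\mathbb R^p$, the following holds. If (A1)–(A4) are satisfied with $\epsilon=0$, $\Delta_t=o(t)$ and $r_t\to0$, then $\mathcal E(f_t)\to0$ almost surely.*

*Proof.* Take $\theta^*$ as in Lemma 4, with $g_{\theta^*}$ rigid, and put $Z=Z_{\theta^*}$. Let $Q$ be a cube with rational corners whose interior meets $Z$ and whose concentric double $2Q$ lies in $\Omega$.

The function $f^*$ takes both signs on $Q$. Every network $f$ of the class with sufficiently small excess risk therefore takes each sign on a subset of $Q$ whose volume is bounded below. By Eq. (2), it satisfies $\nu_f(Q)\ge c_Q>0$.

By Theorem 1, the rounds with such a network almost surely have density one. Assumption (A4) and the strong law for bounded martingale differences then give

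$$\liminf_{t\to\infty}\frac1t\,\#\{s<t:X_s\in2Q\}>0. \tag{12}$$

Almost surely, this holds for all of the countably many cubes $Q$. By Eq. (8) and the Borel–Cantelli lemma, almost surely also

$$\frac1t\sum_{s<t}(f_t-f^*)^2(X_s)\to0. \tag{13}$$

Let $\theta\in\Theta$ be any limit point of $(\theta_t)$. If $f_\theta(z)\ne0$ for some $z\in Z\cap\Omega$, then $|f_\theta-f^*|$ is bounded away from zero on one of the cubes $2Q$. This contradicts Eqs. (12) and (13). So $f_\theta$ vanishes on $Z\cap\Omega$, and by (R2) on all of $Z$.

Lemmas 4 and 2 now give $f_\theta f^*>0$ almost everywhere on $\mathcal X$. By dominated convergence, $\mathcal E(f_t)\to0$ along the corresponding subsequence. Since $\Theta$ is compact, the whole sequence tends to zero. □

## 5 Investigation of the Failure Cases

The following examples use small model classes. They show that the assumptions cannot simply be removed from our theorems.

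### 5.1 Inconsistency and Plateaus Given a Decoy

**Proposition 1.** *Let $f^*=\eta$ and $f_0$ be continuous functions from $\mathcal X$ to $(-1,1)$ that take both signs. The learner chooses between them by penalized cross-entropy and queries a zero of its choice. Suppose that the penalty, for instance the loss on a misleading seed set, favors $f_0$ by $\lambda>0$. Put $\omega=\max_{\Gamma(f_0)}(f^*)^2$. Then the learner keeps $f_0$ through $n$ queries with probability at least $1-e^{n\omega-\lambda}$. If $\omega=0$, it keeps $f_0$ forever.*

*Proof.* Until the first switch, the cross-entropy of $f_0$ minus that of $f^*$ equals $\log M_t$, where $M_t=\prod_{s\le t}(1+Y_sf^*(X_s))$. A switch requires $M_t\ge e^\lambda$. Stopped at the switch, $M_t/(1+\omega)^t$ is a supermartingale, and the maximal inequality gives the bound. If $\omega=0$, then $M_t=1$ for all $t$. □

This learner satisfies (A3) with $\Delta_t=\lambda$. In each of the following cases $\omega=0$ and $\mathcal E(f_0)>0$, so it is inconsistent. We describe the networks by their logits $g^*$ and $g_0$.

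- **Rank one.** Let $g^*$ depend on one coordinate and change sign at least twice in $(-1,1)$. Take for $g_0$ a threshold at one of its roots between the anchors. This is the classical missed cluster.
- **ReLU units.** Let $d=2$ and $g^*=w_1x_1+w_2\max\{0,\frac14-|x_1+\frac12|-|x_2|\}+b$, with $(w_1,w_2,b)$ near $(1,8,-\frac12)$. Then $g_0=w_1x_1+b$ misses an island.
- **Square roots.** Let $d=2$ and $g^*=w_1x_1^2+w_2x_2^2+b$, with $(w_1,w_2,b)$ near $(4,-1,-1)$. Then $g_0=x_1-\sqrt{-(w_2x_2^2+b)/w_1}$ finds only one branch of the hyperbola. So analyticity alone is not enough.
- **No anchors.** Take $g_0=-g^*$.

Within our assumptions, the proposition shows that consistency can set in very late. Take three Gaussian densities $p_1,p_2,p_3$ in the plane, restricted to $\mathcal X$, with covariance $\sigma^2I$ and generic mixture weights in $[\frac14,\frac12]$. The positive class is $p_1$, with mean $(\frac14,0)$. The negative class consists of $p_2$ and $p_3$, with means $(-\frac14,0)$ and $(\frac34,\frac18)$. The means are not collinear, so $f^*$ is rigid and Theorem 1 applies.

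Let $f_0$ be the conditional label mean computed without $p_3$. Its boundary is a line $x_1=O(\sigma^2)$. For small $\sigma$, we have $p_3/p_1\le e^{-1/(8\sigma^2)}$ on this boundary, and hence $\omega\le4e^{-1/(4\sigma^2)}$.

For fixed $\lambda$, the learner therefore misclassifies nearly the whole third cluster for a number of rounds of order $e^{1/(4\sigma^2)}$, with probability bounded away from zero. Here it is too *little* overlap that hurts. A hidden cluster is found only through its influence on the labels along the boundary that is already known.

### 5.2 Recurring Errors Given an Overparameterized Class

Theorem 2 does not extend to all classes covered by Theorem 1. Let $d=2$, $g^*=x_1$ and $a_\pm=(\pm1,0)$. Let the class consist of $g^*$ and the logits $x_1(1-2x_2)+b$ with $|b|\le\frac12$. The excess risks of the latter are bounded away from zero. We use exact training and exact boundary queries.

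Suppose that the learner chooses $g^*$ from some round on. Then all later queries have $x_1=0$, and their labels are fair coin flips. Let $S_n$ be the sum of the first $n$ of these labels. For large $n$, the competitor with $b=2S_n/n$ belongs to the class and gains at least $S_n^2/(2n)$ in cross-entropy on them. By the law of the iterated logarithm this gain is unbounded, which contradicts the choice of $g^*$.

Almost surely, a bad network is therefore chosen infinitely often. Theorem 1 shows that these rounds are rare.

## 6 Conclusions

We proved that uncertainty sampling is consistent without exploration for generic, well-specified binary exp-rational networks. The result requires bounded weights, two anchors, near-optimal training and queries spread over the decision boundary. The average excess risk then decays at a nearly optimal rate for any amount of overparameterization, and the last network converges when the architecture is the true one.

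In this setting, permanently missed clusters disappear once the backbone has rank two, so one-dimensional examples give the wrong asymptotic answer. Long plateaus remain, and our constants are not explicit. We have not treated more than two classes, large misspecification, or the rule that minimizes $|f_t|$ over a fixed pool. We also do not show that a particular optimizer achieves (A3).
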